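\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Dyes}{\mathcal{D}_{\mathtt{yes}}}
\newcommand{\Dno}{\mathcal{D}_{\mathtt{no}}}

\title{A Short Proof of the Lower Bound for\\ Sample-Based Testing of $k$-Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of testing $k$-monotonicity of a function $f\colon\{0,1\}^d\to[r]$ from uniformly random labeled examples. Black (RANDOM 2024) proved a lower bound of $\exp(\Omega(\min\{\frac{rk}{\eps}\sqrt d,d\}))$ samples, using a stack of $k(r-1)$ random DNFs and the Lehman--Ron routing theorem. We give a short, self-contained proof that uses neither. Put independent random weights on one level of the hypercube, and score each point by the largest weight below it. The score is monotone, yet on a random sample it looks like a fixed trend plus independent noise. After rounding, independent noise changes value along a chain far more often than a $k$-monotone function can.

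The proof covers every $r\geq 2$, every $\eps$ below an absolute constant, and every $k$ up to a constant fraction of the value at which the testing problem becomes vacuous.
\end{abstract}

\section{Introduction}

Order the hypercube $\{0,1\}^d$ coordinatewise. A chain $x_1\prec x_2\prec\cdots$ is \emph{alternating} for a function $f\colon\{0,1\}^d\to\RR$ if $f(x_1)>f(x_2)<f(x_3)>\cdots$, and $f$ is \emph{$k$-monotone} if all its alternating chains have at most $k$ points. Ordinary monotonicity is the case $k=1$.

A \emph{sample-based} tester must recognize this property from the values of $f$ at random points, which it has no power to choose. For monotone Boolean functions the problem goes back to \cite{GGLRS00}, whose lower bound applies when the proximity parameter is $\eps=O(d^{-3/2})$. Black \cite{Black24} determined the sample complexity up to a factor of $\log d$ in the exponent, for general $\eps$, $k$ and image size $r$, by showing that testing is essentially as hard as learning. The purpose of this paper is to give a simpler proof of Black's lower bound.

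\subsection{Results}

Write $[r]=\{0,\ldots,r-1\}$, and let $\dist(f,g)$ be the fraction of the hypercube on which $f$ and $g$ differ. We use two standard notions.
\begin{itemize}
\item A function $f$ is \emph{$\eps$-far} from $k$-monotone if $\dist(f,g)\geq\eps$ for all $k$-monotone $g\colon\{0,1\}^d\to\RR$.\footnote{Allowing only $[r]$-valued $g$ cannot shrink the set of functions that must be rejected, so the lower bound holds under that convention too.}
\item A \emph{sample-based tester} with $s$ samples receives $(x_1,f(x_1)),\ldots,(x_s,f(x_s))$ for independent uniform points $x_1,\ldots,x_s$. It must accept $k$-monotone inputs and reject $\eps$-far inputs, erring with probability at most $1/3$ in each case.
\end{itemize}

\begin{theorem}[Testing Lower Bound, cf.\ {\cite[Theorem 1.1]{Black24}}]\label{thm:main}
For some absolute constant $c>0$ the following holds. Let $r\geq2$, $0<\eps\leq c$, and $1\leq k\leq c\cdot\min\{d,\sqrt{d\ln(1/\eps)}\}$. Then testing $k$-monotonicity of functions $f\colon\{0,1\}^d\to[r]$ from uniform examples requires
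\[
\exp\left(\Omega\left(\min\left\{\frac{rk}{\eps}\sqrt d,\ d\right\}\right)\right)
\]
samples, where the implied constant is absolute.
\end{theorem}

The statement in \cite{Black24} displays no upper limit on $k$. Its proof works under the assumption $rk\leq\eps\sqrt d/24300$, a range that Theorem~\ref{thm:main} contains. Some limit on $k$ is needed for the statement to be true, and the following observation, proved in Section~\ref{sec:large}, shows that ours is best possible up to the value of $c$.

\begin{proposition}[Vacuous Range]\label{prop:vacuous}
If $k>\min\{d,\,1+\sqrt{2d\ln(2/\eps)}\}$, then no function $f\colon\{0,1\}^d\to[r]$ is $\eps$-far from $k$-monotone. In particular, testing needs no samples.
\end{proposition}

\subsection{Proof Overview}

Call the points of Hamming weight $w$ \emph{terms}. Give each term an independent random weight, and let the \emph{score} of $x$ be the largest weight of a term below $x$. The score is a monotone function of $x$. The term that determines the score of one sample point lies below another sample point with probability only $2^{-w}$. Thus, with $o(2^{w/2})$ samples, the scores look independent.

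We take the weights to be Gumbel variables, because a maximum of $n$ of these is again a Gumbel variable, shifted by $\ln n$. The score of $x$ is then a trend $\ln\binom{|x|}{w}$ plus noise of constant magnitude. Near the middle of the hypercube the trend rises by $O(w/d)$ per level, so it stays in a window of length about $rk$ for $L\approx rkd/w$ levels. We round the score to an integer in this window and reduce it modulo $r$.

Applied to the monotone score, this operation gives a $k$-monotone function. Applied to independent scores, it gives a function that changes value $\Omega(L)$ times along an average chain through the $L$ levels, whereas a $k$-monotone function into $[r]$ does so at most $rk$ times. When $rk\ll L\leq\sqrt d$, this puts the second function at distance $\Omega(L/\sqrt d)$ from $k$-monotone. The choice $L\approx\eps\sqrt d$ yields $w\approx rk\sqrt d/\eps$, as desired.

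\subsection{Discussion and Open Questions}

Our proof keeps the outline of \cite{Black24}: a band of about $\eps\sqrt d$ levels, terms of width about $rk\sqrt d/\eps$, values that cycle through $[r]$, independent labels in the no case, and a union bound over pairs of samples. It replaces both technical parts of that argument.

\begin{itemize}
\item \emph{The construction.} Black cuts the band into $k(r-1)$ blocks and draws a separate DNF for each, with the number of terms tuned to the block. The analysis needs upper and lower estimates for the probability that a point satisfies a given term and no other. Here one random maximum serves the whole hypercube, and indistinguishability follows from the exact probability $2^{-w}$, without reference to $r$, $k$ or $\eps$.
\item \emph{The distance bound.} Black builds many disjoint chains from a matching lemma of \cite{BBH24} and the Lehman--Ron theorem \cite{LR01}, splits them by residue class, and extracts long alternating subchains. Here it suffices to count changes of value along one random chain.
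\end{itemize}

The new proof does not narrow the gap to the upper bound $\exp(O(\min\{\frac{rk}{\eps}\sqrt d\log d,d\}))$ of \cite{Black24}. The simplest case of that gap is the following.

\begin{question}
For a small constant $\eps$, can monotonicity of Boolean functions be tested with $\exp(O(\sqrt d))$ samples?
\end{question}

\subsection{Related Work}

\paragraph{Testing and learning $k$-monotone functions:} The upper bound above builds on the learning algorithms of \cite{BT96,BCOST15}. Testing $k$-monotonicity with queries is studied in \cite{CGGKW19,GKW19}, and testing monotonicity from quantum examples in \cite{Naik26}. We know of no earlier proof of the sample-based lower bound other than the one in \cite{Black24}.

\paragraph{Random monotone functions:} Talagrand's random DNFs \cite{Tal96} entered monotonicity testing through \cite{BB16,CWX17}. Each superlevel set of our score is a DNF that contains every width-$w$ term independently with the same probability. This is the model used by Blum, Burch and Langford \cite{BBL98} for learning lower bounds. Summarizing a set by the extreme of independent random weights on its elements is the idea behind Cohen's size-estimation sketches \cite{Cohen97} and min-wise hashing \cite{BCFM00}. The behavior of Gumbel variables under maxima is classical \cite{Gumbel58}.

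\paragraph{Counting changes of value:} Blais, Canonne, Oliveira, Servedio and Tan \cite[Section 2.2]{BCOST15} use total influence to show that a random Boolean function is far from all functions with few alternations. Our distance bound is a version of that argument for $r$-valued functions on a band of levels. Averaging over a random chain is the method of Lubell \cite{Lubell66}.

\section{Preliminaries on $k$-Monotonicity and Random Maxima}

Level $\ell$ of the hypercube consists of the points of Hamming weight $|x|=\ell$.

\begin{definition}[Jumps]
A \emph{jump} of $f$ on a chain $C$ is a pair of consecutive points of $C$ at which $f$ takes different values. Let $J(f,C)$ be the number of jumps.
\end{definition}

\begin{claim}\label{clm:jumps}
Let $f\colon\{0,1\}^d\to[r]$, and let $g\colon\{0,1\}^d\to\RR$ be $k$-monotone. For every chain $C$,
\[
J(f,C)\leq rk+2\,|\{x\in C\colon f(x)\neq g(x)\}|.
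\]
\end{claim}

\begin{proof}
Deleting a point from $C$ destroys at most two jumps, so we may assume that $f=g$ on $C$. For each $a\in\{1,\ldots,r-1\}$, the bit $\mathbf{1}(f(x)\geq a)$ flips at most $k$ times along $C$. Indeed, $k+1$ flips would give a subsequence $1,0,1,\ldots$ of length $k+1$, whose points form an alternating chain for $g$. Every jump flips at least one of these $r-1$ bits.
\end{proof}

A \emph{Gumbel variable} $Z$ has distribution function $\pr[Z\leq z]=\exp(-e^{-z})$.

\begin{fact}\label{fact:gumbel}
(a) The maximum of $n\geq1$ independent Gumbel variables is distributed as $\ln n+Z$. (b) $Z$ falls in any given unit-length subinterval of $[-1,2]$ with probability at least $1/10$.
\end{fact}

\begin{proof}
Part (a) is the identity $\exp(-e^{-z})^n=\exp(-e^{-(z-\ln n)})$. For (b), the density of $Z$ is $\exp(-z-e^{-z})$, and the convex function $z+e^{-z}$ is smaller than $\ln10$ at both $z=-1$ and $z=2$.
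\end{proof}

\section{Lower Bound for Sample-Based Testers}

We first prove a bound in terms of the number $L$ of levels used, and choose $L$ in Section~\ref{sec:together}. Throughout, $r\geq 2$ and $m:=\lceil d/2\rceil$.

\begin{proposition}\label{prop:band}
Let $L$ be an integer with $40rk\leq L\leq d/2$, and set
\[
\beta:=2^{-d}\binom{d}{m+L},\qquad w:=\left\lfloor\frac{rkd}{16L}\right\rfloor.
\]
If $\eps\leq\beta L/80$, then testing $k$-monotonicity of $f\colon\{0,1\}^d\to[r]$ requires $\Omega(2^{w/2})$ samples.
\end{proposition}

\subsection{The Distributions $\Dyes$ and $\Dno$}

A \emph{term} is a point $t$ on level $w$. Take independent Gumbel variables $Z_t$ and $Z_{x,t}$, called \emph{weights}, for all terms $t$ and all $x\in\{0,1\}^d$. Define the \emph{scores}
\[
G(x):=\max_{t\preceq x}Z_t-\ln\binom mw,\qquad
H(x):=\max_{t\preceq x}Z_{x,t}-\ln\binom mw,
\]
where $t$ ranges over terms and an empty maximum is $-\infty$. The function $G$ is monotone, and the values of $H$ are independent.

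Let $q:=r\lceil k/2\rceil$, and round scores into $[q]$ by $R(z):=\min\{q-1,\max\{0,\lfloor z\rfloor\}\}$, with $R(-\infty)=0$. The two distributions over functions $\{0,1\}^d\to[r]$ are
\[
\Dyes\colon\ f(x)=R(G(x))\bmod r,\qquad\qquad
\Dno\colon\ f(x)=R(H(x))\bmod r.
\]

\begin{lemma}\label{lem:yes}
A function $f\sim\Dyes$ is always $k$-monotone.
\end{lemma}

\begin{proof}
Along any chain $R(G(x))$ is non-decreasing, so $f$ can decrease only when the quotient $\lfloor R(G(x))/r\rfloor$ increases. This happens at most $\lceil k/2\rceil-1$ times, but an alternating chain of $k+1$ points has $\lceil k/2\rceil$ decreasing steps.
\end{proof}

The next two lemmas are proved in Sections~\ref{sec:distinguish} and~\ref{sec:far}.

\begin{lemma}\label{lem:distinguish}
Let $x_1,\ldots,x_s$ be independent uniform points. The distributions of $(x_a,f(x_a))_{a=1}^s$ for $f\sim\Dyes$ and for $f\sim\Dno$ are within total variation distance $2s^22^{-w}$.
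\end{lemma}

\begin{lemma}\label{lem:no}
With probability at least $1/20$, a function $f\sim\Dno$ is $\eps$-far from $k$-monotone.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Taking the majority of a constant number of runs reduces a tester's error probability to $1/100$. Let $s$ be the total number of samples. The amplified tester rejects with probability at most $0.01$ under $\Dyes$ by Lemma~\ref{lem:yes}, and at least $0.99/20>0.04$ under $\Dno$ by Lemma~\ref{lem:no}. Lemma~\ref{lem:distinguish} now gives $2s^22^{-w}\geq0.03$.
\end{proof}

\subsection{Sampled Scores Look Independent: Proof of Lemma~\ref{lem:distinguish}}\label{sec:distinguish}

\begin{proof}
Labels are the same function of scores in both experiments, so we may reveal the scores. Call a term \emph{private} to the index $a$ if it lies below $x_a$ and below no $x_b$ with $b\neq a$. Define the \emph{pruned score} of $a$ by restricting the maximum in $G(x_a)$, or in $H(x_a)$, to the terms private to $a$. Different indices have disjoint sets of private terms. Hence, conditioned on $x_1,\ldots,x_s$, the pruned scores are independent and have the same distributions in the two experiments.

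In either experiment, the term $t_a$ attaining the maximum for $x_a$ is determined by $x_a$ and the weights. (Ties have probability zero, and if no term lies below $x_a$ there is nothing to prune.) For $b\neq a$ the point $x_b$ is uniform and independent of $x_a$ and the weights, so $t_a\preceq x_b$ with probability $2^{-w}$. By a union bound, except with probability $s^22^{-w}$, every $t_a$ is private to $a$ and pruning changes no score. Both experiments are therefore within distance $s^22^{-w}$ of the same distribution.
\end{proof}

\subsection{Independent Scores Give Far Functions: Proof of Lemma~\ref{lem:no}}\label{sec:far}

\begin{proof}
Let $|x|=m+j$ with $0\leq j<L$. By Fact~\ref{fact:gumbel}(a), $H(x)$ is distributed as $\mu+Z$, where
\[
0\leq\mu=\ln\frac{\binom{m+j}{w}}{\binom mw}=\sum_{i=1}^j\ln\left(1+\frac{w}{m+i-w}\right)\leq\frac{4wj}{d}<\frac{rk}{4}\leq q-1.
\]
Here we used $w\leq d/4$, the definition of $w$, and $q\geq\max\{2,rk/2\}$. Thus $\lfloor\mu\rfloor$ and $\lfloor\mu\rfloor+1$ both belong to $[q]$, and by Fact~\ref{fact:gumbel}(b), $R(H(x))$ equals each of them with probability at least $1/10$. They are distinct modulo $r$, and the values of $f$ are independent, so
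\begin{equation}\label{eq:differ}
\pr_{f\sim\Dno}[f(x)\neq f(y)]\geq\frac1{10}\qquad\text{for every }y\neq x.
\end{equation}

Starting from the all-zero point, switch on the coordinates in a uniformly random order, and let $C$ be the chain of points visited on levels $m,\ldots,m+L$. Put $V(f):=\Exp_C[J(f,C)]$. By \eqref{eq:differ}, $\Exp_f[V(f)]\geq L/10$. Since $V(f)\leq L$ always, we have $V(f)\geq L/20$ with probability at least $1/20$.

Fix such an $f$ and any $k$-monotone $g$. The chain $C$ meets each of its levels in a uniform point, and each of these levels has at least $\beta2^d$ points. So any given point lies on $C$ with probability at most $1/(\beta2^d)$. Averaging Claim~\ref{clm:jumps} over $C$ gives
\[
\frac L{20}\leq V(f)\leq rk+\frac{2\,\dist(f,g)}{\beta}.
\]
As $rk\leq L/40$, we conclude that $\dist(f,g)\geq\beta L/80\geq\eps$.
\end{proof}

\subsection{Choosing the Parameters: Proof of Theorem~\ref{thm:main}}\label{sec:together}

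\begin{proof}
Let $A:=160e^8$, and set
\[
L:=\max\left\{\lceil A\eps\sqrt d\rceil,\ 80k\right\},\qquad r':=\min\left\{r,\left\lfloor\frac{L}{40k}\right\rfloor\right\}\geq2.
\]
A tester for range $[r]$ is also a tester for range $[r']$, so we apply Proposition~\ref{prop:band} with $r'$ in place of $r$. Clearly $40r'k\leq L$. The hypothesis $1\leq k\leq cd$ gives $d\geq1/c$, so for small enough $c$ we have $\lceil A\eps\sqrt d\rceil\leq\sqrt d$ and $L\leq d/8$.

We next check that $\beta L\geq80\eps$. The standard estimate $\binom dm\geq2^d/(2\sqrt d)$ gives
\[
\beta\geq\frac1{2\sqrt d}\prod_{i=1}^L\frac{d-m-i+1}{m+i}\geq\frac1{2\sqrt d}\left(1-\frac{4L}{d}\right)^L\geq\frac{e^{-8L^2/d}}{2\sqrt d}.
\]
If $L\leq\sqrt d$, then $\beta L\geq e^{-8}A\eps/2=80\eps$. Otherwise $\sqrt d<L=80k\leq80c\sqrt{d\ln(1/\eps)}$, and for small enough $c$ we get $\beta L\geq\sqrt\eps/2\geq80\eps$.

Finally, let $M:=\min\{rk\sqrt d/\eps,\,d\}$. Since $r'k\geq\min\{rk,L/80\}$ and $L\leq\max\{2A\eps\sqrt d,80k\}$,
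\[
\frac{r'kd}{L}\geq\min\left\{\frac{rk\sqrt d}{2A\eps},\ \frac d{80}\right\}\geq\frac M{2A}.
\]
Proposition~\ref{prop:band} therefore gives a lower bound of $\Omega(2^{M/(64A)})$ samples. Because $M\geq1/c$, this is at least $2^{M/(128A)}$ for small enough $c$.
\end{proof}

\section{The Range of $k$: Proof of Proposition~\ref{prop:vacuous}}\label{sec:large}

This section is not needed for Theorem~\ref{thm:main}. It uses the truncation argument of \cite[Section 2.2]{BCOST15}.

\begin{proof}
If $k>d$, there is no chain of $k+1$ points, so every function is $k$-monotone. Otherwise $k>1+\sqrt{2d\ln(2/\eps)}$. Let $B$ be the set of points whose Hamming weight differs from $d/2$ by less than $(k-1)/2$. It consists of at most $k-1$ consecutive levels. Let $g$ equal $f$ on $B$ and $0$ elsewhere. By Hoeffding's inequality, $\dist(f,g)\leq2e^{-(k-1)^2/(2d)}<\eps$.

Suppose $x_1\prec\cdots\prec x_{k+1}$ is alternating for $g$. Its odd-indexed points have positive values, so $B$ contains $x_1$ and one of $x_k,x_{k+1}$. Then $x_1,\ldots,x_k$ occupy $k$ different levels of $B$, which is impossible. Hence $g$ is $k$-monotone.
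\end{proof}

\end{document}
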